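# How Much Input Symmetry Does Alignment Need? Stationary Points of Single-teacher ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sum of $m$ ReLU neurons is trained to imitate one neuron in $\mathbb R^d$, the students tend to align with the teacher. We ask whether this is caused by the network or by the Gaussian inputs under which it is usually studied. Zero gradient forces alignment for all input distributions exactly when $d=2$ or $m=1$. For centrally symmetric distributions the condition is $d=2$ or $m\le2$, and for elliptical distributions there is no condition. In every remaining case a Gaussian mixture has a spurious local minimum. In particular, the Gaussian loss has no nonzero saddle point in any dimension or width. We deduce that its gradient flow reaches zero loss unless every student starts on the ray opposite to the teacher. We also prove the determinant condition conjectured in earlier work on alignment.

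## 1 Introduction

Student neurons in networks of moderate width move far from their initialization and line up with teacher neurons. Anonymous (2021) proposed a static explanation for a single teacher: the gradient vanishes only at aligned configurations. That paper proves this for two students and planar Gaussian inputs. For more students it gives a reduction to a conjectured *determinant condition* on angular distance (AD) functions, which are rotation-invariant kernels on the circle.

Rotation invariance is built into that approach, but the statement to be proved does not mention it. This suggests a question: *How much symmetry must the inputs have for zero gradient to force alignment?*

We give the exact answer for three classes of distributions with positive density.

| Input distributions | Zero gradient forces alignment throughout the class if and only if |
|---|---|
| all | $d=2$ or $m=1$ |
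| centrally symmetric | $d=2$ or $m\le 2$ |
| centered elliptical | (always) |

The positive entries are Theorems 3.3, 3.4 and 4.1, and the negative entries are Theorem 5.1. So in the plane, alignment is a property of the network alone. From dimension three on it depends on the inputs, and adding students can create spurious local minima that persist at all larger widths. This happens even for mixtures of centered Gaussians, although each component alone has none.

Our main tool is a *surrogate teacher*, a vector that depends on a student's direction but not on the other students. It lets the gradient of one student control the loss of the whole network. It proves the determinant condition (Theorem 6.1). For Gaussian inputs it also gives a gradient inequality independent of $d$ and $m$, and identifies exactly the initializations from which gradient flow succeeds (Theorems 6.2 and 6.3).

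### 1.1 Related works

The closest work is Zimmermann et al. (2026), which assumes Gaussian inputs. They show that at *local minima* with nonnegative output weights, the students lie in the span of the teachers. They also show that *planar* critical points have at most twice as many student directions as there are teachers. With the two-student theorem of Anonymous (2021), this already settles planar Gaussian alignment. It does not address saddle points for $d\ge3$, other distributions, or the determinant condition. The span theorem does not extend to all critical points, since Li et al. (2026) find saddles outside the span of two teachers.

Yehudai and Shamir (2020) study one student under general distributions, and the entry $m=1$ in our table is essentially theirs. For many students and Gaussian inputs, Xu and Du (2023) prove convergence at rate $T^{-3}$, with a matching lower bound for gradient flow. They assume $d=\Omega(\log m)$ and a random initialization that is polynomially small in $m$. Their gradient inequality requires balanced students and loss $O(m^{-14})$. For gradient flow we remove these restrictions. They also treat discrete steps, which we do not.

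We borrow three techniques. The sign-change argument in Section 3.1 is the cut criterion of Karlin and Novikoff (1963). Testing the gradient against a descent direction follows Zhou et al. (2021), with weights chosen as in Xu and Du (2023). Preserving a local minimum under neuron splitting goes back to Fukumizu and Amari (2000), and is used for ReLU networks by Zimmermann et al. (2026).

## 2 Preliminaries

Let $d\ge2$ and $\sigma(s)=\max(s,0)$. Unless stated otherwise, the input distribution $P$ has a positive density and a finite second moment. It is *centrally symmetric* if $x$ and $-x$ have the same law. It is *centered elliptical* if it is an invertible linear image of a rotation-invariant law. All three classes are closed under invertible linear maps, so the choice of the teacher $v\ne0$ does not matter. We take $|v|=1$ except in Section 5 and Appendix A.

For students $W=(w_1,\dots,w_m)$, put
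$$F(x)=\sum_i\sigma(w_i\cdot x),\qquad R(x)=F(x)-\sigma(v\cdot x),\qquad l(W)=\tfrac12\,\mathbb E R^2 .$$
Write $t=v\cdot x$, $\mathbf 1_w=\mathbf 1\{w\cdot x>0\}$ and $\rho_i=|w_i|$. For a nonzero student, $u_i=w_i/\rho_i$ is its direction and $\theta_i$ is its angle to $v$. The angle between students $i$ and $j$ is $\theta_{ij}$.

Define $V(w)=\mathbb E[R(x)\sigma(w\cdot x)]$. For $w\neq0$ we have $\nabla V(w)=\mathbb E[R\,\mathbf 1_w\,x]$. The gradient of $l$ in a nonzero student is $\nabla_il=\nabla V(u_i)$, and we set $\nabla_il=0$ if $w_i=0$. Then
$$\sum_i w_i\cdot\nabla_il=\mathbb E[RF]=2l+V(v).\tag{1}$$
We call $W$ *stationary* if $W\ne0$ and every $\nabla_il$ vanishes. We call $W$ *aligned* if $w_i=\lambda_iv$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.

**Observation 2.1.** *$l(W)=0$ if and only if $W$ is aligned.*

Indeed, zero loss forces every student to vanish on $\{t<0\}$, and hence to be a nonnegative multiple of $v$.

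For standard Gaussian inputs and a unit vector $u$ at angle $\theta$ to $w$, we use the formula (Brutzkus and Globerson, 2017; Tian, 2017)
$$g(u,w):=\mathbb E[\sigma(w\cdot x)\mathbf 1_u\,x]=\frac{(\pi-\theta)\,w+|w|\sin\theta\;u}{2\pi}.\tag{2}$$
Thus $\nabla_il=\sum_jg(u_i,w_j)-g(u_i,v)$. Two unit neurons at angle $\theta$ have inner product $f(\theta)/2\pi$, where $f(\theta)=\sin\theta+(\pi-\theta)\cos\theta$ is decreasing. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Surrogate teachers and the basic cases

**Definition 3.1.** The distribution $P$ *has surrogates* if for each unit vector $u\ne\pm v$ there is a vector $\xi(u)=\alpha v-\beta u$, with $\alpha>0$, such that
$$\chi_u(x)=\sigma(t)-\mathbf 1_u\;\xi(u)\cdot x$$
satisfies
$$\mathbb E[\chi_u\,\sigma(t)]=0,\qquad \mathbb E[\chi_uH]\ge0\tag{3}$$
for every nonnegative, convex, positively homogeneous function $H$. We also set $\xi(v)=v$ and $\chi_v=0$.

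Taking $H=F$ gives $\mathbb E[\chi_uR]\ge0$. In other words, every student network satisfies
$$V(v)\ \ge\ \xi(u)\cdot\nabla V(u)\qquad(u\ne-v).\tag{4}$$

**Proposition 3.2.** *Suppose $P$ has surrogates. For any probability vector $p$ supported on nonzero students with $u_i\ne-v$,*
$$\sum_i\nabla_il\cdot\big(w_i-p_i\,\xi(u_i)\big)\ \ge\ 2l.\tag{5}$$
*Moreover, every stationary point of every width is aligned.*

*Proof.* Average (4) at the points $u_i$ with weights $p_i$ and use (1). This gives (5). At a stationary point, (5) yields $l=0$ provided such a $p$ exists. If none exists, all nonzero students point along $-v$. Then $F\sigma(t)=0$, so $\sum_iw_i\cdot\nabla_il=\mathbb EF^2>0$ and $W$ is not stationary. ∎

### 3.1 Basic case with $d=2$

**Theorem 3.3.** *Every input distribution on $\mathbb R^2$ has surrogates. Hence all its stationary points are aligned.*

*Proof.* Use the coordinates $t=v\cdot x$ and $s=u\cdot x$. On $\{t>0\}$ put $Y=s/t$, and let $\nu$ be the image under $Y$ of the measure $t^2\mathbf 1_{t>0}\,dP$. It is a finite measure on $\mathbb R$ with full support, no atoms and a finite second moment. On $\{t>0\}$,
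$$\chi_u=t\,h(Y),\qquad h(Y)=1-\mathbf 1_{Y>0}\,(\alpha-\beta Y).$$
Choose $\alpha,\beta$ so that
$$\int h\,d\nu=\int Yh\,d\nu=0.\tag{6}$$
This is possible because the Gram matrix of $1$ and $Y$ on $(0,\infty)$ is invertible. The first equation says that $\mathbb E[\chi_u\sigma(t)]=0$.

The function $h$ equals $1$ for $Y\le0$ and is affine for $Y>0$. By (6), it is not everywhere nonnegative. Nor can it be nonnegative to the left of some point $y$ and nonpositive to the right, since then $\int(y-Y)h\,d\nu>0$. So $h$ is negative on a bounded interval $(0,Y_0)$ and positive beyond it. In particular, $\alpha>1$ and $\beta>0$.

Let $H$ be as in Definition 3.1. On $\{t>0\}$ we have $H=t\,\varphi(Y)$ with $\varphi$ convex. Let $\ell$ be the affine function that agrees with $\varphi$ at $0$ and $Y_0$. Then $(\varphi-\ell)h\ge0$ everywhere, so (6) gives
$$\mathbb E[\chi_uH\,\mathbf 1_{t>0}]=\int(\varphi-\ell)h\,d\nu\ge0 .$$
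On $\{t<0\}$, both $H$ and $\chi_u=\mathbf 1_{s>0}(\alpha|t|+\beta s)$ are nonnegative. This proves (3). ∎

### 3.2 Basic case with $m\le2$

**Theorem 3.4.** *In any dimension, every stationary point is aligned if $m=1$, or if $m=2$ and $P$ is centrally symmetric.*

*Proof.* Put $b=\sum_iw_i-v$. We use the fact that $(s-\sigma(t))(s-t)>0$ whenever $s>0$ and $s\ne t$. For $m=1$, taking $s=w_1\cdot x$ shows that $b\cdot\nabla_1l>0$ unless $b=0$.

For $m=2$ we may therefore assume that both students are nonzero. Let $J(x)=R(x)(b\cdot x)(\mathbf 1_{w_1}+\mathbf 1_{w_2})$. Stationarity and symmetry give $\mathbb E[J(x)+J(-x)]=0$. For almost every $x$, one of the following holds.

- Exactly one student is active at each of $\pm x$. Since $R(x)-R(-x)=b\cdot x$, the sum $J(x)+J(-x)$ equals $(b\cdot x)^2$.
- Both students are active at one of $\pm x$, say at $x$. The sum equals $2(s-\sigma(t))(s-t)$ with $s=(w_1+w_2)\cdot x>0$.

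In both cases the sum is positive unless $b\cdot x=0$. Hence $b=0$. Subadditivity of $\sigma$ now gives $0\le R\le F$, and (1) yields $0=\mathbb E[RF]\ge\mathbb ER^2$. ∎

## 4 Special input distributions

### 4.1 Elliptical inputs

**Theorem 4.1.** *Every centered elliptical distribution has surrogates. Hence all its stationary points are aligned, for all $d$ and $m$. For the standard Gaussian and $u$ at angle $\theta<\pi$ to $v$, one can take*
$$\xi(u)=\pi\,\frac{(\pi-\theta)\,v-\sin\theta\;u}{(\pi-\theta)^2-\sin^2\theta}.\tag{7}$$

The other students need not lie in the plane of $u$ and $v$. The next lemma replaces them by a convex function on that plane.

**Lemma 4.2.** (projection lemma) *Let $x$ be standard Gaussian and let $y$ be its projection onto a plane $U$ through the origin. Let $H$ be nonnegative, convex and positively homogeneous on $\mathbb R^d$. Then there is a function $\bar H$ on $U$ with the same three properties such that*
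$$\mathbb E[\chi(y)H(x)]=\mathbb E[\chi(y)\bar H(y)]$$
*for every square-integrable, positively homogeneous $\chi$ on $U$.*

*Proof.* Write $x=r\omega+z$, where $r=|y|$, $\omega=y/r$ and $z\perp U$. These three variables are independent, and $\mathbb Er^2=2$. For $y'\in U$ and $s\in\mathbb R$ define
$$\Phi(y',s)=\tfrac12\,\mathbb E\big[r^2H(y'+sz/r)\big],\qquad \bar H(y')=\Phi(y',|y'|).$$
The function $\Phi$ is finite, nonnegative, jointly convex and positively homogeneous. It is even in $s$ because $z$ is symmetric, so it is nondecreasing in $s\ge0$. Since $|y'|$ is convex, $\bar H$ is convex. It is also nonnegative and homogeneous. Finally,
$$\mathbb E[\chi(y)\bar H(y)]=2\,\mathbb E[\chi(\omega)\bar H(\omega)]=\mathbb E[r^2\chi(\omega)H(\omega+z/r)]=\mathbb E[\chi(y)H(x)].\qquad∎$$

*Proof of Theorem 4.1.* Having surrogates is invariant under linear changes of variable. The integrands in (3) are homogeneous of degree two, so changing the radial law of a rotation-invariant distribution multiplies them by a positive constant. We may therefore assume that $P$ is standard Gaussian.

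Let $U=\operatorname{span}(u,v)$, and take $\xi(u)$ from Theorem 3.3 for the Gaussian on $U$. Lemma 4.2 transfers (3) from $U$ to $\mathbb R^d$. Equations (6) read $\alpha\,g(u,v)-\beta\,g(v,u)=v/2$, and solving them with (2) gives (7). ∎

### 4.2 Nearly Gaussian inputs

The conclusion survives perturbations of the density, with a tolerance independent of dimension and width.

**Theorem 4.3.** *There is an absolute constant $\delta>0$ with the following property. If the density of $P$ relative to the standard Gaussian lies in $[1-\delta,1+\delta]$, then every stationary point is aligned, for all $d$ and $m$.*

The proof is in Appendix B.1.

## 5 Analysis of general input distributions

We now show that the positive entries of the table cannot be extended.

**Theorem 5.1.** *Let $d\ge3$.*

1. *There is a finite mixture of Gaussians for which $l$ has a local minimum of positive loss at every width $m\ge2$.*
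2. *There is a finite mixture of centered Gaussians for which this holds at every width $m\ge3$.*

*All students are nonzero at these minima.*

We start from $k$ students $W^0=(e_1,\dots,e_k)$, with $k=2$ in part 1 and $k=3$ in part 2. Let $R$ be their residual and let $\Omega=\{x:x_1\cdots x_k\ne0\}$. A perturbation $a=(a_1,\dots,a_k)$ changes the output to first order by $G_a(x)=\sum_i\mathbf 1_{x_i>0}\,a_i\cdot x$. Choose the teacher and define $\Psi_a$ by
$$\begin{aligned}
k=2:&\quad v=e_3, &&\Psi_a(x)=R(x)G_a(x);\\
k=3:&\quad v=1.01\,e_1+1.01\,e_2+0.5\,e_3, &&\Psi_a(x)=R(x)G_a(x)+R(-x)G_a(-x).
\end{aligned}$$
The proof of Theorem 3.4 found a direction for which such an expression is pointwise nonnegative. Here there is none.

**Lemma 5.2.** (no universal direction) *If $\Psi_a\ge0$ on $\Omega$, then $a=0$.*

*Proof.* First let $d=3$, and regard each $a_i$ as a linear function.

*Case $k=2$.* On $\{x_1>0>x_2,\ x_3>0\}$ we have $\Psi_a=(x_1-x_3)a_1$. The first factor changes sign there, so $a_1=p_1(x_1-x_3)$ for some number $p_1$. In the same way, $a_2=p_2(x_2-x_3)$ and $a_1+a_2=p\,(x_1+x_2-x_3)$. Comparing coefficients gives $p=p_1=p_2=p_1+p_2$, so $a=0$.

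*Case $k=3$.* Put $b=0.5\,x_3-0.01(x_1+x_2)$ and $N=\sum_i\sigma(-x_i)$. Wherever $v\cdot x>0$, we have $R(x)=b+N$ and $R(-x)=N$.

On the positive orthant, $\Psi_a=b\,(a_1+a_2+a_3)$ and $b$ changes sign. Hence $a_1+a_2+a_3=pb$ for some $p$.

Near the point $z=(0,1,0.02)$, on the side $x_1<0$, we have $N=-x_1$ and
$$\Psi_a=(b+N)(pb-a_1)-Na_1 .$$
Since $b(z)=0$, letting $x_1\uparrow0$ shows that $a_1(z)=0$. So $a_1=p_1b+\gamma_1x_1$ for some $p_1,\gamma_1$, and
$$\Psi_a=(p-p_1)b^2+(p-2p_1+\gamma_1)\,bN+2\gamma_1N^2 .$$
This form is nonnegative for all small $(b,N)$ with $N>0$, so it is positive semidefinite. The same argument gives $a_2=p_2b+\gamma_2x_2$. Thus
$$\gamma_i\ge0,\qquad (p-2p_i+\gamma_i)^2\le8\gamma_i(p-p_i)\qquad(i=1,2).\tag{8}$$

Next let $x_1,x_2>0$ and $x_3\uparrow0$. In the limit $b<0$ and $\Psi_a=b\,(a_1+a_2)$. Hence $\gamma_i\le0.01(p_1+p_2)$. If $p_1+p_2=0$, then $\gamma_i=0$, and (8) gives $p=2p_1=2p_2=0$. So $a=0$.

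Otherwise $p_1+p_2>0$. Rescale $a$ and average it with its image under the symmetry $1\leftrightarrow2$. We may then assume $p_1=p_2=\frac12$ and $\gamma_1=\gamma_2=\gamma\le0.01$. Put $\kappa=p-1$. At $x=(1,1,-1)$ we have $b=-0.52$ and $N=1$, so
$$0\le\Psi_a=0.48\,(-0.52+2\gamma)+0.52\,\kappa+2\gamma\le0.52\,\kappa-0.22 .$$
Hence $\kappa>0.4$. But (8) then gives $\kappa^2\le0.08\,\kappa+0.04$, which is false for $\kappa>0.4$.

*Dimension $d>3$.* Write $\Psi_a=\sum_i\psi_i\;a_i\cdot x$, where each $\psi_i$ depends only on $x_1,x_2,x_3$. Restricting to $\mathbb R^3$ shows that the first three coordinates of each $a_i$ vanish. Then $\Psi_a$ is nonnegative and linear in the remaining coordinates, so $\sum_i\psi_ia_{ij}=0$ for each $j>3$. The three-dimensional result, applied to $(a_{ij}e_1)_{i\le k}$, gives $a_{ij}=0$. ∎

By convex separation, Lemma 5.2 yields a finitely supported distribution for which $W^0$ is a strict local minimum. Appendix A carries this out, replaces the atoms by Gaussians, and extends the minimum to all larger widths.

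## 6 Consequences

### 6.1 Determinant condition

Fix unit vectors such that $v,u_1,\dots,u_m$ are pairwise non-parallel. Let $M$ be the Gram matrix of the functions $\sigma(u_i\cdot x)$. Obtain $M_i$ by replacing its $i$-th column with $\big(\mathbb E[\sigma(u_j\cdot x)\sigma(t)]\big)_j$. The determinant condition of Anonymous (2021) asserts that $\det M>0$ and some $\det M_i\le0$, for planar Gaussian inputs and $m\ge3$.

A *meridian* is an open half great circle from $v$ to $-v$.

**Theorem 6.1.** *Suppose $P$ has surrogates. Then $\det M>0$, and if two of the $u_i$ lie on one meridian, then $\det M_i<0$ for some $i$. In particular, the determinant condition holds strictly for every planar input distribution.*

*Proof.* The neurons have kinks on distinct hyperplanes, so they are linearly independent and $\det M>0$. Suppose every $\det M_i\ge0$, and put $w_i=(\det M_i/\det M)\,u_i$. By Cramer's rule, $V(u_i)=0$ for all $i$. This network is not aligned, so (1) gives $V(v)=-2l<0$.

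Parametrize a meridian by the angle $\theta$ to $v$, and put $\phi(\theta)=V(u(\theta))$. At a zero of $\phi$, homogeneity gives $u\cdot\nabla V(u)=0$. Since $v=\cos\theta\,u-\sin\theta\,u'$, inequality (4) becomes
$$0>V(v)\ge-\alpha\sin\theta\;\phi'(\theta).$$
So $\phi'>0$ at every zero, and $\phi$ has at most one zero. This is a contradiction. The last statement follows because the plane has only two meridians. ∎

The determinant condition could not have given Theorem 4.1, because it fails for Gaussian inputs in $\mathbb R^3$. If the $u_i$ form a regular polygon on a small circle around $v$, then by symmetry all $\det M_i$ are equal and positive.

It also fails for general AD functions, contrary to Conjecture 5.5 of Anonymous (2021). The kernel $1+\sigma(1-\theta/\varepsilon)$ is positive semidefinite on the circle, being a constant plus the normalized autocorrelation of a short arc. If all pairwise angles exceed $\varepsilon$, then $M=I+\mathbf 1\mathbf 1^{\mathsf T}$ and every $\det M_i=1$.

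### 6.2 Gradient flow

Here the inputs are standard Gaussian, so the zero network has loss $1/4$.

**Theorem 6.2.** *For all $d$, $m$ and $W$ with $l(W)<1/4$,*
$$\sum_i|\nabla_il|^2\ \ge\ c\,(1-4l)\,l^{4/3}.$$

Consider the flow $\dot w_i=-\nabla_il$ in time $\tau$. A student that reaches zero stays there, as under the convention $\sigma'(0)=0$.

**Theorem 6.3.** *The flow converges to an aligned point if and only if some student starts outside the ray $\{-\lambda v:\lambda\ge0\}$. In that case $l(\tau_0)<1/4$ at some time $\tau_0$. For any such $\tau_0$, with $\eta=1-4l(\tau_0)$,*
$$l\big(\tau_0+C\log(2/\eta)+\tau\big)\le C\tau^{-3}\qquad(\tau>0).$$

No assumption is made on the scale, balance or randomness of the initialization. The exponent $3$ is optimal for $m\ge2$ by the lower bound of Xu and Du (2023). The proofs are in Appendices B.2 and B.3.

## 7 Conclusion

We determined when zero gradient forces alignment with one teacher, for three classes of inputs. In the plane, convexity of the student network suffices. In higher dimension, arbitrary inputs protect one student, central symmetry protects two, and elliptical symmetry protects any number. We do not know whether log-concave inputs protect every width.

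## References

Anonymous. Analysis of alignment phenomenon in simple teacher-student networks with finite width. Manuscript, 2021.

A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. *ICML*, 2017.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. *ICML*, 2017.

W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

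G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. *COLT*, 2020.

M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Proof of Theorem 5.1

**Step 1: finitely many atoms.** Consider the convex cone generated by the linear functionals $a\mapsto\Psi_a(x)$, for $x\in\Omega$. By Lemma 5.2 and separation it is dense, so it is the whole dual space. Write each vector of a basis, and its negative, as a positive combination of generators, and add these expressions. After normalizing, we obtain finitely many points $x^j\in\Omega$ and probabilities $q_j>0$ such that

- $\sum_jq_j\Psi_a(x^j)=0$ for all $a$;
- no $a\ne0$ has $\Psi_a(x^j)=0$ for all $j$.

Let $P_0=\sum_jq_j\delta_{x^j}$, symmetrized under $x\mapsto-x$ if $k=3$. Small perturbations do not change which students are active at the atoms. So for small $a$, the loss under $P_0$ satisfies
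$$l_0(W^0+a)=l_0(W^0)+\tfrac12\,\mathbb E_{P_0}G_a^2 .$$
By the second property, the quadratic form is positive definite and $l_0(W^0)>0$.

**Step 2: a component that resists splitting.** Write $R_W$ for the residual of $W$. For a nondegenerate Gaussian $Q$, the function $w\mapsto\mathbb E_Q[R_W\,\sigma(w\cdot x)]$ has Hessian
$$\mathcal H_Q(w;W)=p_w(0)\;\mathbb E_Q[R_W\,xx^{\mathsf T}\mid w\cdot x=0],$$
where $p_w$ is the density of $w\cdot x$. This matrix is continuous in $w\ne0$ and $W$, and has $w$ in its kernel.

Take $Q$ centered with independent coordinates, with variance $1$ in coordinate $k$ and small variances elsewhere. Standardize the coordinates and let the small variances tend to zero. The conditional expectation at $(e_1;W^0)$ then tends to
$$\tfrac12\big(R(e_k)+R(-e_k)\big)\,\mathbb E\big[|z_k|\,zz^{\mathsf T}\big],$$
where $z$ is standard Gaussian on $e_1^\perp$. In both cases $R(e_k)+R(-e_k)=1-|v_k|>0$. We can therefore fix $Q$ so that $\mathcal H_Q(e_1;W^0)$ is positive definite on $e_1^\perp$.

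Choose a small closed ball $B$ around $W^0$, on which Step 1 applies, and a narrow closed convex cone $\Gamma$ with $e_1$ in its interior. We can arrange that, for all unit $w\in\Gamma$ and all $W\in B$, every $w\cdot x^j$ is nonzero and $\mathcal H_Q(w;W)$ is uniformly positive definite on $w^\perp$.

**Step 3: smoothing.** Let $Q_j=\mathcal N(x^j,\varepsilon^2I)$ if $k=2$, and $Q_j=\mathcal N(0,\,x^j(x^j)^{\mathsf T}+\varepsilon^2I)$ if $k=3$. As $\varepsilon\to0$, we have $\mathcal H_{Q_j}\to0$ uniformly over unit $w\in\Gamma$ and $W\in B$. For $k=2$, this is because $p_w(0)\to0$ and the conditional moments are bounded. For $k=3$, $p_w(0)$ is bounded and the conditional law is centered with covariance $O(\varepsilon^2)$.

Put $P=(1-\lambda)\sum_jq_jQ_j+\lambda Q$. Its loss tends to $l_0$ uniformly on $B$ as $\lambda,\varepsilon\to0$. Take $\lambda$ small and then $\varepsilon$ much smaller. A minimizer $W^*$ of $l$ on $B$ is then interior, has positive loss, and has $w_1^*$ in the interior of $\Gamma$. Moreover, for every $W\in B$ the corresponding function $V$ is convex on $\Gamma$. Being homogeneous, it is subadditive there.

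**Step 4: all widths.** Split $w_1^*$ into $m-k+1$ equal parts, and consider any nearby network of width $m$. Its parts $z_1,z_2,\dots$ lie in $\Gamma$, and merging them into $w_1=\sum_nz_n$ gives some $W\in B$. Its residual is $R_W+D$, where $D=\sum_n\sigma(z_n\cdot x)-\sigma(w_1\cdot x)$. Its loss is therefore
$$l(W)+\Big(\sum_nV(z_n)-V(w_1)\Big)+\tfrac12\,\mathbb ED^2\ \ge\ l(W)\ \ge\ l(W^*).$$
So the split network is a local minimum of positive loss. ∎

## B Gaussian estimates

In this appendix, $\mathbb E$ and $\|\cdot\|$ refer to the standard Gaussian. Let $W\ne0$, and put $\Delta=\|R\|$ and $S=\sum_i\rho_i$. Let $u$ be the direction of a nonzero student with the smallest angle $\theta$ to $v$, and put $\epsilon=\pi-\theta$. Since neurons are nonnegative,
$$\frac S{\sqrt{2\pi}}=\mathbb EF\le\|F\|\le\frac S{\sqrt2},\qquad \sum_i\rho_i^2\le2\|F\|^2,\qquad \mathbb E[F\sigma(t)]\le\frac{Sf(\theta)}{2\pi}\le\frac{S\epsilon^3}{6\pi}.\tag{9}$$
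For any unit vector $u'$ at angle $\vartheta<\pi$ to $v$, formula (7) gives
$$|\xi(u')|\le\frac{\pi}{\pi-\vartheta-\sin\vartheta}\le\frac C{(\pi-\vartheta)^3},\qquad
\xi(u')-v=\frac{(\vartheta-\sin\vartheta)\,v}{\pi-\vartheta+\sin\vartheta}+\frac{\pi\sin\vartheta\,(v-u')}{(\pi-\vartheta)^2-\sin^2\vartheta}.\tag{10}$$
In particular, $|\xi(u')-v|\le C\vartheta^2$ when $\pi-\vartheta$ is bounded below by an absolute constant.

### B.1 Proof of Theorem 4.3

Let $\delta\le\frac12$ and let $W$ be stationary for $P$.

*First, $\epsilon\ge c$.* By (1), $\mathbb E_PF^2=\mathbb E_P[F\sigma(t)]$. So (9) gives $0<S\le\epsilon^3$. Suppose $\epsilon\le\pi/2$, and write $u=\cos\theta\,v+\sin\theta\,n$ with $n\perp v$ a unit vector. Then $n\cdot x>0$ wherever $\sigma(t)\mathbf 1_u>0$. Stationarity and (2) give
$$\frac{\sin^2\epsilon}{4\pi}\le\mathbb E_P[\sigma(t)\mathbf 1_u\,n\cdot x]=\mathbb E_P[F\,\mathbf 1_u\,n\cdot x]\le\tfrac32\|F\|\le\tfrac32\epsilon^3 .$$
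This proves the claim.

*Second, $\|\chi_u\|\le C\Delta$.* We have $\chi_u=t(\mathbf 1_v-\mathbf 1_u)+\mathbf 1_u(v-\xi(u))\cdot x$. The first term has squared norm $(\theta-\sin\theta\cos\theta)/\pi$. With (10), this gives $\|\chi_u\|\le C\theta^{3/2}$. It remains to show that $\theta^{3/2}\le C\Delta$.

If $S\le\frac12$, then $\Delta\ge\|\sigma(t)\|-\|F\|\ge c$, which suffices. Otherwise write $u_i\cdot x=t\cos\theta_i+\zeta_i\sin\theta_i$, with $\zeta_i$ standard normal and independent of $t$. The event $\{-\theta<t<-\theta/2,\ \zeta_i>\pi\}$ has probability at least $c\theta$. On it $u_i\cdot x\ge\theta/2$, as one checks separately for $\theta\le\theta_i\le\pi/2$ and for $\theta_i>\pi/2$. Since $R=F$ on $\{t<0\}$,
$$cS\theta^2\le\mathbb E[R\,\mathbf 1_{-\theta<t<0}]\le\Delta\sqrt\theta ,$$
as required.

*Conclusion.* Let $G=F-\mathbf 1_u\,\xi(u)\cdot x=R+\chi_u$. Stationarity gives $\mathbb E_P[RG]=0$, while (3) gives $\mathbb E[RG]\ge\Delta^2$. Therefore
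$$\Delta^2\le\delta\,\mathbb E|RG|\le C\delta\,\Delta^2 .$$
For small $\delta$ this forces $\Delta=0$. ∎

### B.2 Proof of Theorem 6.2

Put $\eta=1-4l$ and $|\nabla l|^2=\sum_i|\nabla_il|^2$. Since $\Delta^2=2l=(1-\eta)/2$,
$$2\,\mathbb E[F\sigma(t)]=\|F\|^2+\eta/2\ge\sqrt{2\eta}\,\|F\| .$$
By (9), $\epsilon^3\ge c\sqrt\eta$. Also $\|F\|\le\sqrt2$, so $\sum_i\rho_i^2\le4$. Apply (5) with all weight on the closest student and use (10). This gives $|\nabla l|\ge c\sqrt\eta\,l$, which proves the theorem when $\Delta\ge1/8$.

Now let $\Delta<1/8$. On $\{t<0\}$ we have $R^2\ge\sum_i\sigma(w_i\cdot x)^2$, so
$$\Delta^2\ge\sum_i\rho_i^2\,\frac{\theta_i-\sin\theta_i\cos\theta_i}{2\pi}\ge c\sum_i\rho_i^2\theta_i^3 .$$
Hölder's inequality gives $\sum_i\rho_i^2\theta_i^2\le C\Delta^{4/3}$.

Let $b=\sum_iw_i-v$. From $R(x)-R(-x)=b\cdot x$ we get $|b|\le2\Delta$. Jensen's inequality gives $\mathbb E[F\mid t]\ge|t|F(-v)$ for $t<0$, so $F(-v)\le\sqrt2\,\Delta$. Hence $F(v)=1+b\cdot v+F(-v)$ satisfies $|F(v)-1|\le4\Delta\le\frac12$.

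Take $p_i=\sigma(w_i\cdot v)/F(v)$. If $\theta_i<\pi/2$, then
$$w_i-p_i\xi(u_i)=\big(w_i-(w_i\cdot v)v\big)+(w_i\cdot v)\big(1-1/F(v)\big)v+p_i\big(v-\xi(u_i)\big)$$
has norm at most $C\rho_i(\theta_i+\Delta)$ by (10). If $\theta_i\ge\pi/2$, then $p_i=0$ and the same bound holds. So (5) and the Cauchy–Schwarz inequality give $\Delta^2\le C|\nabla l|\,\Delta^{2/3}$. This is $|\nabla l|^2\ge c\,l^{4/3}$. ∎

### B.3 Proof of Theorem 6.3

By (2), the vector field is locally Lipschitz in the nonzero students. Since $\dot l=-|\nabla l|^2$, the trajectory is bounded by (9), and so is its speed. The flow thus exists uniquely for all time, with at most $m$ moments at which a student vanishes.

Let $D(\tau)$ be the sum of the students' distances to the ray $\{-\lambda v:\lambda\ge0\}$. If $D(0)=0$, the students stay on the ray and $l\ge1/4$ forever. From now on assume $D(0)>0$.

**Escape.** Suppose that $l\ge1/4$ at all times. We first show that $W\to0$. By Theorem 4.1, a nonzero limit point is not stationary, so $|\nabla l|$ is bounded below near it. Having bounded speed, the trajectory would spend infinite time there. This contradicts $\int|\nabla l|^2\,d\tau<\infty$.

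Let $T\in(0,\infty]$ be the first time at which $D=0$. Then $D(\tau)\to0$ as $\tau\uparrow T$. Choose $\tau_1<T$ such that on $[\tau_1,T)$ we have $D<\frac12$ and no further student vanishes.

By its definition, $g(u,w)$ is $\frac12$-Lipschitz in $w$, and $v\cdot g(u,w)\le0$ for $w$ on the ray. So on $[\tau_1,T)$, a student with $w_i\cdot v>0$ satisfies
$$\frac{d}{d\tau}\,w_i\cdot v\ \ge\ v\cdot g(u_i,v)-\frac D2\ \ge\ \frac14-\frac D2>0 .$$
This is impossible, because $w_i\cdot v\le D\to0$. Hence $c_i:=\cos\theta_i\le0$ for every nonzero student throughout $[\tau_1,T)$.

Let $h=\max_ic_i$. It is locally Lipschitz, and it lies in $(-1,0]$ because $D>0$. By (2),
$$2\pi\rho_i\,\dot c_i=(\pi-\theta_i)\sin^2\theta_i+\sum_j\rho_j(\pi-\theta_{ij})(c_i\cos\theta_{ij}-c_j).$$
For a maximizing index $i$ we have $c_i\cos\theta_{ij}\ge c_i\ge c_j$, so the sum is nonnegative. Also $\pi-\theta_i\ge\sin\theta_i$ and $\rho_i\sin\theta_i\le D$. Therefore, almost everywhere on $[\tau_1,T)$,
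$$\dot h\ \ge\ \frac{(1-h^2)^2}{2\pi D}\ \ge\ \frac{(1-h(\tau_1)^2)^2}{2\pi D}.$$
The integral $\int_{\tau_1}^Td\tau/D$ diverges. If $T=\infty$, this is because $D$ is bounded. If $T<\infty$, it is because $D$ is Lipschitz and $D(T)=0$. This contradicts $h\le0$. So $l(\tau_0)<1/4$ for some $\tau_0$.

**Rate.** While $1/8\le l<1/4$, Theorem 6.2 gives $\frac d{d\tau}(1-4l)\ge c\,(1-4l)$. Thus $l\le1/8$ after a further time $C\log(2/\eta)$. From then on, as long as $l>0$,
$$\frac d{d\tau}\,l^{-1/3}\ge c,\qquad -\frac d{d\tau}\,l^{1/3}\ge c\,|\dot W| .$$
The first inequality gives the stated rate. The second shows that the trajectory has finite length, so it converges. Its limit has zero loss and is aligned by Observation 2.1. ∎
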